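\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\pR}{p_{\mathrm{RRT}}}

\title{Hypothesis Testing in Adaptively Sampled Data with Feedback: Replay to Go Beyond the ART}
\author{Claude}
\date{Autonomous unpublished manuscript}

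\begin{document}
\maketitle

\begin{abstract}
The adaptive randomization test (ART) of Ham and Qiu tests whether a variable of interest $X$ affects a response $Y$, given other variables $Z$, in an adaptive experiment. It is valid in finite samples for any test statistic, but only if $Z$ never adapts to earlier values of $X$. We propose the \textit{replay randomization test} (RRT), which allows such feedback and contains the ART as a special case. When $Z$ takes $k$ values, the RRT applies to every design that can be simulated. It draws exact, conditionally independent copies of the data from the null distribution given the minimal sufficient statistic. With $n$ samples, each copy costs at most $\binom{n+k-1}{k-1}$ runs of the design on average under the null. An optional $\epsilon n$ extra samples lower this cost to $(1+1/\epsilon)^{k-1}$, which is free of $n$. When $X$ is also finite, we prove that the RRT matches, up to Monte Carlo error, the power of every test built from exchangeable or weighted copies. Finally, we show that for fixed $k$ the order of the cost is optimal among all valid tests that use the design and the statistic as black boxes, and that no finite cost suffices when $Z$ is unrestricted. This answers a question raised by Ham and Qiu.
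\end{abstract}

\tableofcontents
\newpage

\section{Introduction}
Many experiments are run to learn whether a variable of interest $X$ affects a response $Y$ once other variables $Z$ are held fixed. The conditional randomization test (CRT) of Cand\`es et al.\ \cite{CRT} answers this question for \textit{iid} data using only the distribution of $X \mid Z$. It needs no model for the response and accepts any test statistic. Ham and Qiu \cite{HQ} carried these properties over to sequentially adaptive experiments with their adaptive randomization test (ART).

The ART requires that $Z$ not adapt to earlier values of $X$, and many natural designs break this rule. A bandit algorithm that treats each combination $(x,z)$ of a factorial experiment as an arm breaks it. So does an enrichment trial that recruits from the subgroup in which the treatment looks best, and so does a system whose state reacts to past treatments. Ham and Qiu prove that their resampling procedure cannot do without the rule. They conclude by asking whether some other feasible procedure can, while keeping the benefits of the ART.

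\subsection{Our Contributions and Overview}
Our answer is to stop holding the time order of $(Z,Y)$ fixed. We sort the observed pairs $(Z_t,Y_t)$ into $k$ queues, one for each stratum of $Z$. We then rerun the design, feed it from the queues, and discard the run if it asks for a pair from an empty queue. We call the resulting test the replay randomization test (RRT). Its cost is governed by
\begin{equation}
K=\prod_{j=1}^{k-1}\Big(1+\frac{n}{r+j}\Big),
\label{eq:K}
\end{equation}
where $n$ is the sample size and $r\ge 0$ is an optional number of extra samples. With no extra samples, $K=\binom{n+k-1}{k-1}$.

Section~\ref{sec:method} contains the main result, Theorem~\ref{thm:main}. The choice of stratum may depend on the history in any way. Under the null, the surviving runs are exact copies of the data, and each costs at most $K$ runs on average. The test is valid for any statistic and any fixed budget of runs. The case $k=1$ recovers the main theorem of \cite{HQ}. When $Z$ takes finitely many values, the theorem places no condition on the design.

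Validity alone is a weak requirement, since a procedure that returns the observed data as every copy is valid. Section~\ref{sec:power} therefore studies power, for finite $X$ and $Z$. We show that every exact resampling procedure must hold fixed everything that the RRT holds fixed. As a result, the RRT with $O(K)$ runs is as powerful as any resampling test, up to a factor arbitrarily close to one. It also asymptotically matches any test at all whose level is superpolynomially small.

Section~\ref{sec:lower} shows that the cost cannot be improved. For fixed $k$ and every $0\le r\le n$, a valid black-box test that uses $o(K)$ runs can have trivial power even when it is handed a nearly perfect statistic. Section~\ref{sec:conclusion} discusses limitations. All proofs are in the appendices.

\subsection{Related Works and Setting}
Rerunning an adaptive assignment rule on the fixed sequence of covariates and responses underlies the ART and the earlier tests of Simon and Simon \cite{SS} and Bojinov and Shephard \cite{BS}.

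The closest work to ours is that of Nair and Janson \cite{NJ}. Building on Besag and Clifford \cite{BC}, and in the spirit of Harrison \cite{Harrison}, they obtain weighted and Markov chain randomization tests that are valid well beyond the setting of the ART. They also use permutations of time. Thus validity under feedback is already known. Their tests evaluate the assignment probabilities and need a proposal whose resamples are diverse and have nearly equal weights. They design such proposals for particular algorithms and environments, and assess power by simulation. We give one procedure for all designs that needs only a simulator. We prove guarantees on its cost and power, together with a matching lower bound.

Freidling, Zhao and Gao \cite{FZG} treat multi-stage enrichment trials by conditioning on all the selection decisions, which targets a selective error rate. We condition on the final size of each stratum, and not on the order in which the strata were visited. Cho, Bibaut and Kallus \cite{CBK} resimulate the design with estimated nuisance parameters and obtain asymptotic validity for particular designs. Betting tests \cite{GHL,SMR} are valid in finite samples, but the statistic must be a nonnegative martingale.

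Several of our ingredients are borrowed. Feeding an algorithm from queues of logged responses is the queue method of Mandel et al.\ \cite{M15,M16} for offline evaluation; see also \cite{MCG} and the reward-stack model in \cite{LS}. Sampling given a sufficient statistic is known as co-sufficient sampling \cite{BJ}. Conditioning a randomization test on allocation counts is classical \cite{PR}, and keeping only the reruns that reproduce an observed event is used in \cite{FZG,Coupled}. To our knowledge, the design-free cost bound, the treatment of an exhausted budget as evidence against the null, and the optimality results are new in this problem.

\subsection{The Adaptive Randomization Test (ART)}
The variables take values in standard Borel spaces $\cX,\cZ,\cY$. Write $D_{<t}=(X_u,Z_u,Y_u)_{u<t}$ for the history before time $t$. Following \cite{HQ}, an adaptive procedure, or design, $A$ generates
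\begin{equation}
(X_t,Z_t)\sim f_t^A(\cdot\mid D_{<t}),\qquad Y_t\sim f_Q(\cdot\mid X_t,Z_t),\qquad t=1,\dots,n,
\label{eq:model}
\end{equation}
where the response distribution $f_Q$ is unknown. The null hypothesis is
\[
H_0:\ f_Q(\cdot\mid x,z)=f_Q(\cdot\mid x',z)\quad\text{for all }x,x'\in\cX,\ z\in\cZ .
\]
Under $H_0$ we write $f_Q(\cdot\mid z)$.

\begin{assumption}[No feedback from $X$ to $Z$ \cite{HQ}]
\label{as:HQ}
The distribution of $Z_t$ given $D_{<t}$ does not depend on $X_1,\dots,X_{t-1}$.
\end{assumption}

The ART keeps the sequence $(Z_t,Y_t)_{t\le n}$ and redraws $X_1,X_2,\dots$ in turn from the design, given the current $Z_t$ and the redrawn history. It then ranks the observed statistic among those of $B$ such copies. Theorem~2.1 of \cite{HQ} states that the resulting $p$-value is valid under Assumption~\ref{as:HQ}. Theorem~2.2 of \cite{HQ} states that these copies are exchangeable with the data only if Assumption~\ref{as:HQ} holds.

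\section{Methodology}
\label{sec:method}
\subsection{Stratified Adaptive Sampling Procedure}
Fix a measurable map $\sigma:\cZ\to[k]=\{1,\dots,k\}$ and call $S_t=\sigma(Z_t)$ the \textit{stratum} at time $t$. Any design can be factored into three draws: first $S_t\sim\pi_t^A(\cdot\mid D_{<t})$, then $Z_t$ given $S_t$ and $D_{<t}$, and last $X_t\sim g_t^A(\cdot\mid Z_t,D_{<t})$. We assume that the analyst can simulate from $\pi_t^A$ and $g_t^A$, which are otherwise arbitrary. We restrict only the middle draw.

\begin{assumption}[Feedback acts through $k$ strata]
\label{as:main}
Given $D_{<t}$ and $S_t=s$, the variable $Z_t$ is drawn from a kernel $h_s$ that depends only on the ordered list of earlier pairs $(Z_u,Y_u)$ with $S_u=s$.
\end{assumption}

The kernels $h_s$ need not be known. We call the strata \textit{memoryless} if no $h_s$ depends on its list. Three cases are worth noting.
\begin{itemize}
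\item For $k=1$, Assumption~\ref{as:main} is exactly Assumption~\ref{as:HQ}.
\item If $\cZ=[k]$ and $\sigma$ is the identity, Assumption~\ref{as:main} holds for \emph{every} design, with memoryless strata.
\item Suppose a trial adaptively picks one of $k$ subgroups and then recruits a random member of it. Assumption~\ref{as:main} holds with memoryless strata, whatever the dimension of the covariates $Z_t$.
\end{itemize}

Let $\cC_m$ be the set of vectors of $k$ nonnegative integers with sum $m$. Then $|\cC_m|=\binom{m+k-1}{k-1}$, and the constant in Equation~\eqref{eq:K} is $K=|\cC_{n+r}|/|\cC_r|$. An experimenter who can afford extra samples may use them as follows.

\begin{definition}[Top-up]
After time $n$, draw $E$ uniformly from $\cC_r$, independently of the data. Let $S_{n+1},\dots,S_{n+r}$ be a uniformly random ordering of $E_1$ copies of $1$, \dots, $E_k$ copies of $k$. At each of these times, draw $Z_t$ from $h_{S_t}$, draw $X_t$ from any chosen kernel $g_t^A(\cdot\mid Z_t,D_{<t})$, and observe $Y_t\sim f_Q(\cdot\mid X_t,Z_t)$.
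\end{definition}

We write $D=(X_t,Z_t,Y_t)_{t\le n+r}$ for all the data. The choice $r=0$ is always allowed, and then $D$ is just the data in Equation~\eqref{eq:model}.

\subsection{Replay Randomization Test (RRT)}
The \textit{queue} $W_s$ is the ordered list of the pairs $(Z_t,Y_t)$ with $S_t=s$, without their times. Let $W=(W_1,\dots,W_k)$, and let $L\in\cC_{n+r}$ be the vector of queue lengths. Let $M$ be the multiset of all $n+r$ pairs.

\begin{definition}[Replay Resampling Procedure]
\label{def:replay}
A \textit{replay} starts from a fresh copy of $W$ and builds a dataset $\tilde D$. For $t=1,\dots,n$ it does the following.
\begin{enumerate}
\item Draw $\tilde S_t\sim\pi_t^A(\cdot\mid\tilde D_{<t})$. If queue $\tilde S_t$ is empty, the replay \textit{fails}.
\item Remove the first pair from queue $\tilde S_t$ and call it $(\tilde Z_t,\tilde Y_t)$.
\item Draw $\tilde X_t\sim g_t^A(\cdot\mid\tilde Z_t,\tilde D_{<t})$.
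\end{enumerate}
A replay that has not failed by time $n$ \textit{succeeds}. It orders the stratum labels of the $r$ remaining pairs uniformly at random as $\tilde S_{n+1},\dots,\tilde S_{n+r}$, and completes $\tilde D$ by steps 2 and 3. A \textit{shuffled} replay first permutes each queue uniformly and independently.
\end{definition}

Put $V=W$ for unshuffled replays and $V=M$ for shuffled ones. The distribution of a replay depends on the data only through $V$. We write $a(V)$ for its probability of success, and $\tilde D^1,\tilde D^2,\dots$ for the successes in a sequence of independent replays.

The probability $a(V)$ can be extremely small for some datasets. Under the null, however, such a dataset is unlikely to be observed, for the same reason that it is hard to replay. Under an alternative there is no such protection, so we cap the number of replays. Reaching the cap is then itself evidence against $H_0$, and Algorithm~\ref{alg} treats it as such.

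\begin{algorithm}[t]
\textbf{Input:} design $A$, data $D$, statistic $T$, number of copies $B$, budget $R\in\{B,B+1,\dots,\infty\}$\;
Set $\delta=KB/(R+1)$, with $\delta=0$ if $R=\infty$\;
Run independent replays until $B$ have succeeded or $R$ have been tried\;
\textbf{Output:} $\pR=\min\{1,\delta\}$ if fewer than $B$ replays succeeded, and otherwise
\[
\pR=\min\Big\{1,\ \delta+\frac{1}{B+1}\Big[1+\sum_{b=1}^B\one\{T(\tilde D^b)\ge T(D)\}\Big]\Big\}.
\]
\caption{RRT $p$-value}
\label{alg}
\end{algorithm}

The statistic may be randomized, with independent randomness for each dataset. In particular, ties may be broken at random by attaching independent uniform labels to $D$ and its copies.

\begin{theorem}[Exact copies and valid $p$-values under the RRT]
\label{thm:main}
Suppose that $A$ satisfies Assumption~\ref{as:main}. If the replays are shuffled, suppose also that the strata are memoryless. Then the following hold under $H_0$.
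\begin{enumerate}[label=(\roman*)]
\item Almost surely $a(V)>0$. Given $V$, the datasets $D,\tilde D^1,\tilde D^2,\dots$ are independent and identically distributed.
\item The expected number of replays per copy satisfies $\EE[1/a(V)]\le K$.
\item For any $T$, $B$ and $R$, we have $\PP(\pR\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $k=1$, $r=0$, $R=\infty$ and no shuffling. Every replay then succeeds and coincides with a resample of the ART, so $\pR$ is the ART $p$-value. Theorem~\ref{thm:main} therefore contains Theorem~2.1 of \cite{HQ}. It does not conflict with their Theorem~2.2, because for $k>1$ the copies reorder the pairs $(Z_t,Y_t)$.
\end{remark}

\begin{remark}
For binary $Z$ and $r=0$ we have $K=n+1$, whatever the design. If $r\ge\epsilon n$, then $K\le(1+1/\epsilon)^{k-1}$.
\end{remark}

The constant $K$ allows for every possible vector of queue lengths. It shrinks when those lengths can be anticipated.

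\begin{theorem}[Anticipated queue lengths]
\label{thm:local}
In the setting of Theorem~\ref{thm:main}, fix $\cL\subseteq\cC_{n+r}$ in advance and put $K_\cL=|\cL|/|\cC_r|$. Under $H_0$,
\[
\EE\big[\one\{L\in\cL\}/a(V)\big]\le K_\cL .
\]
Algorithm~\ref{alg} remains valid with $K_\cL$ in place of $K$, provided it outputs $1$ whenever $L\notin\cL$ and fewer than $B$ replays succeed.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:A}.

\subsection{Multiple Testing}
Suppose that several finite-valued factors $X^1,\dots,X^p$ are sampled adaptively, and that each is to be tested given the others. To apply the ART to all of them, \cite{HQ} requires that each factor ignore the current and past values of every other factor. The RRT needs no such condition. For the $j$th test, take $Z=X^{-j}$ and $r=0$, and let each combination of levels of $X^{-j}$ be a stratum. Theorem~\ref{thm:main} then gives a valid $p$-value for every $j$ under any joint design.

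\subsection{Discussion of the Replay Resampling Procedure}
We record two consequences of Theorem~\ref{thm:local}.

\paragraph{Stable designs.}
Suppose that, with high probability, the first $n$ steps visit each stratum $s$ at least $c_s$ times, for a known $c\in\cC_{n-\Delta}$. On that event $L$ lies in $\cL=c+\cC_{\Delta+r}$, and
\[
K_\cL=\prod_{j=1}^{k-1}\Big(1+\frac{\Delta}{r+j}\Big)\le\exp\Big(\frac{(k-1)\Delta}{r+1}\Big).
\]
A top-up of $r=(k-1)\Delta$ samples thus brings the cost constant down to at most $e$, for every $k$.

\paragraph{Unknown Markov feedback.}
Let $\cX$ and $\cZ$ be finite. Suppose that $Z_1$ is fixed and that, given the past, $Z_{t+1}$ is drawn from an \emph{unknown} time-homogeneous kernel that depends on $(Z_t,X_t)$. Split each time step in two. The first half has covariate $Z_t$, variable of interest $X_t$ and response $Y_t$. The second half has covariate $(Z_t,X_t)$, a constant variable of interest, and response $Z_{t+1}$. The result is a known design with $2n$ steps and finitely many covariate values, and it satisfies the null whenever $H_0$ holds. The queue lengths of the second kind determine those of the first. With $r=0$, an exact copy therefore costs at most $\binom{n+|\cX||\cZ|-1}{|\cX||\cZ|-1}$ replays on average.

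\section{RRT in Factorial Designs}
\label{sec:power}
\subsection{Setting}
In this section $\cX$ and $\cZ$ are finite, as in the bandit and conjoint examples of \cite{HQ}. The space $\cY$ is arbitrary, with at least two points. Each value of $Z$ is its own stratum, the replays are shuffled, and the design is arbitrary. All competing tests see the same data $D$. We assume that
\begin{equation}
\delta+\frac1{B+1}\le\alpha<1,
\label{eq:budget}
\end{equation}
which holds for example when $B=\lceil2/\alpha\rceil$ and $R=\lceil2KB/\alpha\rceil$. A null $f_Q$ is \textit{nondegenerate} if no $f_Q(\cdot\mid z)$ is a point mass.

\subsection{Power Results}
The proofs for this section are in Appendix~\ref{app:B}. We first show that no exact procedure can hold less of the data fixed than the RRT does.

\begin{theorem}[Every exact resample preserves $M$]
\label{thm:preserve}
Let $\tilde D$ be drawn from $D$ by a Markov kernel that does not depend on $f_Q$. Suppose that $\tilde D$ and $D$ have the same distribution under every null. Then, under every nondegenerate null, they almost surely have the same multiset $M$.
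\end{theorem}

Call a possibly randomized test $\varphi\in\{0,1\}$ \textit{conditionally valid} if $\PP(\varphi=1\mid M)\le\alpha$ almost surely under every nondegenerate null.

Any level $\alpha$ test that ranks a statistic among copies exchangeable with $D$ under every null is conditionally valid. Indeed, by Theorem~\ref{thm:preserve} the copies share $M$, so they stay exchangeable given $M$. This covers the CRT, the ART and Markov chain tests, at any computational budget.

The weighted tests of \cite{NJ}, which are stated for discrete data, are conditionally valid too. Their proportionality condition makes the ratio of the products $\prod_tf_Q(y_t\mid z_t)$ for any two of their datasets free of $f_Q$, so those datasets share $M$. Their $p$-value is valid given the collection of datasets, and hence given $M$.

\begin{theorem}[The RRT matches every resampling test]
\label{thm:dominate}
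Break ties at random, and put
\[
\eta=\frac\delta\alpha+\frac1{\alpha(B+1)}+\frac1{2\sqrt{\alpha(B+1)}} .
\]
\begin{enumerate}[label=(\roman*)]
\item If $\varphi$ is conditionally valid, then the RRT with $T=\varphi$ satisfies $\PP(\pR\le\alpha)\ge(1-\eta)\,\PP(\varphi=1)$ under every $f_Q$.
\item Fix an alternative with densities $f_Q(y\mid x,z)$ with respect to a common measure. Under this alternative, the RRT with $T=\prod_tf_Q(Y_t\mid X_t,Z_t)$ satisfies
\[
\PP(\pR\le\alpha)\ge(1-\eta)\sup_\varphi\PP(\varphi=1),
\]
where the supremum is over all conditionally valid tests.
\end{enumerate}
\end{theorem}

Any prescribed $\eta\in(0,1)$ is reached with $B=O(\alpha^{-1}\eta^{-2})$ and $R=O(K\alpha^{-2}\eta^{-3})$. The next result compares the RRT with tests that need not resample or condition at all.

\begin{theorem}[Comparison with arbitrary tests]
\label{thm:any}
Let $R<\infty$ and let $T$ be any statistic. Let $\beta(\tau)$ be the supremum of $\PP(T(D)\ge\tau)$ over all nulls. Under every $f_Q$, and for every threshold $\tau$,
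\[
\PP(\pR\le\alpha)\ \ge\ \PP(T(D)\ge\tau)-R\,(n+r+1)^{2|\cX||\cZ|}\,\beta(\tau).
\]
\end{theorem}

The RRT needs to know neither $\tau$ nor $\beta$. For fixed $\cX$ and $\cZ$, with $r$ and $R$ polynomial in $n$, it is therefore consistent whenever some threshold test of superpolynomially small level is.

\subsection{Understanding why Replaying Helps}
Ham and Qiu suggest that, without Assumption~\ref{as:HQ}, one would ideally sample from the distribution of $X_{1:n}$ given $(Z_{1:n},Y_{1:n})$, and that the obstacle is computation. The following example shows that even this ideal sampler can be useless.

Let all variables be binary and $r=0$. Let the $X_t$ be fair coins, with $Z_1=0$ and $Z_{t+1}=X_t$. Consider the alternative in which $Y_t=X_t$ with probability $3/4$. The sequence $Z_{1:n}$ reveals all of $X_{1:n}$ except $X_n$. Given $(Z_{1:n},Y_{1:n})$, the likelihood ratio of $X_n$ is at most $3/2$. Every test that has level $\alpha$ conditionally on $(Z_{1:n},Y_{1:n})$ therefore has power at most $3\alpha/2$, for all $n$.

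Now take $T=\sum_t(2X_t-1)(2Y_t-1)$. Its terms are independent signs, with mean $0$ under every null and mean $1/2$ under the alternative. By Hoeffding's inequality, both error probabilities at the threshold $\tau=n/4$ are at most $e^{-n/32}$. By Theorem~\ref{thm:any}, the RRT with $R=O(n)$ replays has power at least
\[
1-\{1+R(n+1)^8\}e^{-n/32}\longrightarrow1 .
\]
The gain comes from what is held fixed. The order of visits to the strata can take exponentially many values and can record nearly all of $X$. The queue lengths take only polynomially many.

\section{Necessity of the Cost}
\label{sec:lower}
One might hope that weighting, a Markov chain, or some other device would avoid the factor $K$. To address all of these at once, we use a model of access that is more generous than the RRT needs.

\begin{definition}[Black-box test]
Let $\cX=\{0,1\}$, $\cZ=[k]$ and $\cY=[0,1]$. A \textit{black-box test with $q$ passes and $r$ extra responses} is a randomized algorithm that receives the $n$ rows in Equation~\eqref{eq:model} and then accepts or rejects.
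\begin{itemize}
\item It can query the design $A$ and a statistic $T$ only through at most $q$ passes. In a pass it writes rows $(x_t,z_t,y_t)$ of its choice, one at a time. Before each row it is shown the whole distribution $f_t^A$ given the rows so far. If it writes $n$ rows, it is shown their value of $T$.
\item At any moment it may request a fresh response from $f_Q(\cdot\mid x,z)$ at a pair $(x,z)$ of its choice, at most $r$ times in total.
\end{itemize}
It has \textit{level} $\alpha$ if it rejects with probability at most $\alpha$ for every $A$, every $T$ and every null $f_Q$.
\end{definition}

One pass suffices to run a replay, or to evaluate the design probability and the statistic of a proposed dataset. When $T$ uses the first $n$ rows, the RRT is a level $\alpha$ black-box test with $R+1$ passes. Define
\[
\Gamma_k(r)=\#\Big\{u\in\mathbb Z^k:\ \sum_su_s=0,\ \sum_s\max(u_s,0)\le r\Big\},\qquad\text{so that }\Gamma_k(0)=1 .
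\]

\begin{theorem}[Lower bound]
\label{thm:lower}
Let $1\le\ell<n$ and $\varepsilon>0$. For every level $\alpha$ black-box test with $q$ passes and $r$ extra responses, there are a design $A$, a statistic $T\in\{0,1\}$ and an alternative $f_Q$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\PP(T=1)\le2^{-\ell}$ under every null, and $\PP(T=1)\ge1-\varepsilon$ under $f_Q$;
\item the power of the test under $f_Q$ is at most
\[
\alpha+\varepsilon+q\,\Gamma_k(r)\Big/\binom{n-\ell+k-1}{k-1}.
\]
\end{enumerate}
\end{theorem}

For $r=0$, the binomial coefficient is the constant $K$ with $n-\ell$ in place of $n$. To state the match for all $r\le n$, call a triple $(A,T,f_Q)$ \textit{easy} if it satisfies (i) with $\ell=\lceil(\log n)^2\rceil$ and $\varepsilon=1/n$.

\begin{corollary}[The cost is of order $K$]
\label{cor:sharp}
Fix $k\ge2$ and $\alpha\in(0,1)$, and let $n\to\infty$ with $0\le r\le n$. The RRT with $O(K)$ passes has power tending to one uniformly over easy triples. Every level $\alpha$ black-box test with $o(K)$ passes and $r$ extra responses has power at most $\alpha+o(1)$ on some easy triple.
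\end{corollary}

\begin{corollary}[Unrestricted $Z$]
\label{cor:infinite}
Suppose that $\cZ$ is infinite and $r=0$. Then, for every finite $q$, Theorem~\ref{thm:lower} holds with the bound in (ii) replaced by $\alpha+2\varepsilon$.
\end{corollary}

The proofs are in Appendix~\ref{app:C}.

\section{Concluding Remarks}
\label{sec:conclusion}
The question in \cite{HQ} has a two-part answer. When feedback from $X$ to $Z$ acts through a fixed number of strata, Assumption~\ref{as:HQ} can be dropped. Exact copies, an arbitrary statistic and an unmodelled response are all retained, at a polynomial cost whose order is optimal. When $Z$ and its feedback are unrestricted, no valid black-box test of the given data can guarantee nontrivial power at any finite cost.

The RRT has limitations. Its worst-case cost grows quickly with $k$, as Theorem~\ref{thm:lower} says it must. The lower bound concerns worst-case designs and statistics, so faster methods may exist for particular ones. For $k>1$, the RRT moves observations in time and so relies on the stationarity of $f_Q$ in Equation~\eqref{eq:model}. The ART is stated in the same model, but it also tolerates trends in calendar time. Finally, our power results assume finite $\cX$ and $\cZ$. It would be interesting to extend them to strata with continuous covariates.

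\newpage
\appendix

\section{Proof of Main Results Presented in Section~\ref{sec:method}}
\label{app:A}
Let $\rho_v(F)$ be the probability that a replay started from $V=v$ succeeds and returns a dataset in $F$. The measure $\rho_v$ has total mass $a(v)$ and does not depend on $f_Q$. A successful replay uses every pair exactly once, in queue order, so $\rho_v$ is concentrated on datasets with $V=v$.

For a null $f_Q$ and $c\in\cC_{n+r}$, let $\mu_c$ be the distribution of $k$ independent queues of lengths $c_1,\dots,c_k$, where queue $s$ is generated one pair at a time from $h_s$ and $f_Q(\cdot\mid z)$. Let $\lambda_c$ be the distribution of $V$ under $\mu_c$. Both are probability measures.

\begin{lemma}[Factorization]
\label{lem:factor}
Under $H_0$ and the conditions of Theorem~\ref{thm:main}, for each $c\in\cC_{n+r}$ and each measurable $F$,
\begin{equation}
\PP(D\in F,\ L=c)=\frac1{|\cC_r|}\int\rho_v(F)\,\lambda_c(dv).
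\label{eq:factor}
\end{equation}
In particular,
\begin{equation}
\PP(V\in dv,\ L=c)=\frac{a(v)}{|\cC_r|}\,\lambda_c(dv).
\label{eq:marginal}
\end{equation}
\end{lemma}

\begin{proof}
Consider first unshuffled replays. Fix a label sequence $\mathbf s\in[k]^{n+r}$ with count vector $c$, and let $e\in\cC_r$ count its last $r$ entries. A dataset $d$ with labels $\mathbf s$ is equivalent to its queues $w$ together with $x_1,\dots,x_{n+r}$. Explicitly, $(z_t,y_t)$ is entry $i(t)=\#\{u\le t:s_u=s_t\}$ of queue $s_t$.

By Assumption~\ref{as:main} and $H_0$, the distribution of $D$ on the event that its labels equal $\mathbf s$ is
\begin{multline*}
\frac1{|\cC_r|}\Bigg[\prod_{t=1}^{n+r}h_{s_t}\big(dz_t\mid w_{s_t,1},\dots,w_{s_t,i(t)-1}\big)\,f_Q(dy_t\mid z_t)\Bigg]\\
\times\Bigg[\frac{\prod_se_s!}{r!}\prod_{t=1}^n\pi_t^A(s_t\mid d_{<t})\prod_{t=1}^{n+r}g_t^A(dx_t\mid z_t,d_{<t})\Bigg].
\end{multline*}
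The kernels in the first bracket involve no $x_t$. By Tonelli's theorem, their integrals can be placed outside all the integrals over the $x_t$. Kernels belonging to different strata share no variables, so they can also be regrouped by stratum. The first bracket is then $\mu_c(dw)$, which depends on $\mathbf s$ only through $c$.

The second bracket is the probability that a replay from $w$ produces the labels $\mathbf s$ and values in $dx_1,\dots,dx_{n+r}$. The label sequences of successful replays from $w$ are exactly those with count vector $c$. Summing over these sequences gives Equation~\eqref{eq:factor}.

If the strata are memoryless, then $\mu_c$ is invariant under permutations within queues. We may therefore replace $\rho_w$ in the integral by its average over those permutations of $w$. This average is the measure $\rho_v$ of a shuffled replay, where $v$ is the multiset of $w$. Thus Equation~\eqref{eq:factor} holds in the shuffled case too.

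Equation~\eqref{eq:marginal} follows because $\rho_v$ has mass $a(v)$ and is concentrated on $\{V=v\}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:local}]
By Equation~\eqref{eq:marginal}, $a(V)>0$ almost surely. Comparing Equations~\eqref{eq:factor} and~\eqref{eq:marginal}, the conditional distribution of $D$ given $V$ is
\[
\nu_V=\rho_V/a(V).
\]
Given $D$, the successful replays are independent draws from $\nu_V$. This proves Theorem~\ref{thm:main}(i).

Parts (ii) and (iii) are the case $\cL=\cC_{n+r}$ of Theorem~\ref{thm:local}, which we now prove. By Equation~\eqref{eq:marginal},
\[
\EE\Big[\frac{\one\{L\in\cL\}}{a(V)}\Big]=\frac1{|\cC_r|}\sum_{c\in\cL}\lambda_c(a>0)\le K_\cL .
\]

Let $\delta=K_\cL B/(R+1)$. Let $O$ be the event that $L\in\cL$ and fewer than $B$ of the first $R$ replays succeed. If $R=\infty$, then $\PP(O)=0$. If $R<\infty$, then for every $a\in[0,1]$,
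\[
a\,\PP\{\Bin(R,a)<B\}=\sum_{j=0}^{B-1}\frac{j+1}{R+1}\,\PP\{\Bin(R+1,a)=j+1\}\le\frac B{R+1}.
\]
Using Equation~\eqref{eq:marginal} again,
\[
\PP(O)=\frac1{|\cC_r|}\sum_{c\in\cL}\int a(v)\,\PP\{\Bin(R,a(v))<B\}\,\lambda_c(dv)\le\delta .
\]

Continue the replays beyond the budget, and put
\[
p_\infty=\frac1{B+1}\Big[1+\sum_{b=1}^B\one\{T(\tilde D^b)\ge T(D)\}\Big].
\]
By part (i), the $B+1$ statistics are exchangeable, so $\PP(p_\infty\le u)\le u$ for all $u\ge0$. Validity is trivial for $\alpha=1$, so let $\alpha<1$. If $\alpha<\delta$, the test never rejects. Otherwise
\[
\{\pR\le\alpha\}\subseteq O\cup\{p_\infty\le\alpha-\delta\},
\]
and the right side has probability at most $\delta+(\alpha-\delta)=\alpha$.
\end{proof}

\section{Proof of Results Presented in Section~\ref{sec:power}}
\label{app:B}

\begin{proof}[Proof of Theorem~\ref{thm:preserve}]
The argument is a form of the equality case of the data processing inequality. Fix a nondegenerate null, with expectation $\EE$. Fix $z\in\cZ$ and a measurable $F\subseteq\cY$, and put $\gamma=f_Q(F\mid z)$. Let $n_z$ count the rows of $D$ with $Z_t=z$, and let $n_F$ count those that also have $Y_t\in F$. Define $\tilde n_z$ and $\tilde n_F$ in the same way from $\tilde D$.

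Suppose first that $0<\gamma<1$. For $\theta>0$, multiply $f_Q(\cdot\mid z)$ by the density $\theta^{\one\{y\in F\}}/(1-\gamma+\theta\gamma)$. This gives another null, with expectation $\EE_\theta$. The design is unchanged, so the likelihood ratio of the data is the bounded function
\[
\Lambda(D)=\theta^{n_F}(1-\gamma+\theta\gamma)^{-n_z}.
\]
The kernel is the same under both nulls and preserves both distributions. Hence
\[
\EE[\Lambda(D)\Lambda(\tilde D)]=\EE_\theta[\Lambda(\tilde D)]=\EE_\theta[\Lambda(D)]=\EE[\Lambda(D)^2]=\EE[\Lambda(\tilde D)^2].
\]
It follows that $\EE[(\Lambda(D)-\Lambda(\tilde D))^2]=0$. Thus, almost surely, for all rational $\theta>0$,
\[
\theta^{\,n_F-\tilde n_F}=(1-\gamma+\theta\gamma)^{\,n_z-\tilde n_z}.
\]
This is an identity between rational functions of $\theta$. The two bases have different roots, so both exponents vanish.

By nondegeneracy, some $F$ has $0<\gamma<1$, so $n_z=\tilde n_z$ almost surely. If $\gamma=0$, then $n_F=\tilde n_F=0$ almost surely. If $\gamma=1$, then $n_F=n_z=\tilde n_z=\tilde n_F$ almost surely. So $n_F=\tilde n_F$ almost surely for every $F$. Applying this to every $z$, and to every $F$ in a countable algebra that generates the Borel sets of $\cY$, shows that the multisets agree.
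\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dominate}]
Our treatment of the Monte Carlo error follows Dwass \cite{Dwass} and J\"ockel \cite{Jockel}. Fix $f_Q$ and let $\PP$ denote probability under it. Define a null by letting the response at $z$ be an equal mixture of the distributions $f_Q(\cdot\mid x,z)$, $x\in\cX$, and one fixed distribution that is not a point mass. This null is nondegenerate, and its data distribution $\PP_0$ dominates $\PP$. Therefore, for any conditionally valid $\varphi$, we have $\PP$-almost surely
\[
a(M)>0\qquad\text{and}\qquad\nu_M(\varphi=1)\le\alpha .
\]

Let $U$ be the conditional probability that one copy outranks $D$, given $D$, its statistic and its tie-breaking label. We claim that in both parts
\begin{equation}
\PP(U\le u)\ge\min(1,u/\alpha)\,\PP(\varphi=1),\qquad u\in[0,1].
\label{eq:claim}
\end{equation}

In part (i), let $\xi$ be the uniform label of $D$. On $\{\varphi=1\}$ we have $U=\nu_M(\varphi=1)(1-\xi)\le\alpha(1-\xi)$. Since $\xi$ is independent of $\varphi$, Equation~\eqref{eq:claim} follows.

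In part (ii), the density of $\PP$ with respect to $\PP_0$ is $T$ times a function of $M$. Given $M$, the data therefore have density proportional to $T$ with respect to $\nu_M$. The event $\{U\le u\}$ is the randomized likelihood ratio test of conditional size $u$. By the Neyman--Pearson lemma, applied given $M$, it is at least as powerful as any test of conditional level $u$. One such test rejects when $\varphi=1$ and an independent coin with success probability $\min(1,u/\alpha)$ succeeds. This gives Equation~\eqref{eq:claim} for every conditionally valid $\varphi$.

Now put $J=\lfloor(\alpha-\delta)(B+1)\rfloor$. By Equation~\eqref{eq:budget}, $1\le J\le B$. An exhausted budget leads to rejection. So the RRT rejects whenever at most $J-1$ of the first $B$ copies in the unlimited sequence outrank $D$.

Let $\Theta$ be the $J$th smallest of $B$ independent uniform variables, independent of everything else. Then $\PP\{\Bin(B,u)\le J-1\}=\PP(\Theta\ge u)$. By Equation~\eqref{eq:claim},
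\[
\PP(\pR\le\alpha)\ge\PP(U\le\Theta)\ge\Big(1-\frac{\EE(\alpha-\Theta)_+}\alpha\Big)\PP(\varphi=1).
\]
The variable $\Theta$ has the $\mathrm{Beta}(J,B+1-J)$ distribution. Its mean $J/(B+1)$ lies in $[\alpha-\delta-1/(B+1),\,\alpha]$, and its variance is at most $\alpha/(B+1)$. Hence
\[
\EE(\alpha-\Theta)_+\le(\alpha-\EE\Theta)+\tfrac12\EE|\Theta-\EE\Theta|\le\delta+\frac1{B+1}+\frac12\sqrt{\frac\alpha{B+1}}=\alpha\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Write $N=n+r$, $d=|\cX|$, $k=|\cZ|$ and $\psi(v)=\rho_v(T\ge\tau)$. Suppose that $T(D)\ge\tau$ and that none of the first $R$ replays succeeds with a statistic of at least $\tau$. Then $\pR\le\delta+1/(B+1)\le\alpha$. By a union bound,
\[
\PP(T(D)\ge\tau,\ \pR>\alpha)\le R\,\EE\psi(M).
\]
It remains to show that $\EE\psi(M)\le(N+1)^{2dk}\beta(\tau)$ under the given $f_Q$.

Let $m=(m_{xz})$ be a table of nonnegative integers with sum $N$. Let $F_m$ be the event that each pair $(x,z)$ occurs $m_{xz}$ times in $D$. Let $\kappa_m$ be the distribution of the multiset obtained by drawing, independently for each $(x,z)$, exactly $m_{xz}$ pairs $(z,Y)$ with $Y\sim f_Q(\cdot\mid x,z)$.

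Regard the whole experiment, including the top-up, as a design with $N$ steps and no top-up. Take $(X,Z)$ as both its covariate and its stratum, and take a constant as its variable of interest. The null holds trivially for this design. Equation~\eqref{eq:marginal}, together with $a\le1$, then gives
\begin{equation}
\EE[\psi(M)\one_{F_m}]\le\int\psi\,d\kappa_m .
\label{eq:step1}
\end{equation}

We return to the original problem and use the method of types \cite[Chapter~11]{CT}. Put $c_z=\sum_xm_{xz}$. Consider the null whose response at $z$ is the mixture $\sum_x(m_{xz}/c_z)f_Q(\cdot\mid x,z)$, chosen arbitrarily if $c_z=0$. Let $\lambda_c$ refer to this null.

When $c_z$ responses are drawn from this mixture, the counts of their mixture labels are multinomial. The vector $(m_{xz})_x$ is a mode of this multinomial, by the inequality $j!/i!\ge i^{\,j-i}$ for $i\ge1$ and $j\ge0$. There are at most $(N+1)^{d-1}$ possible count vectors, so the mode has probability at least $(N+1)^{-(d-1)}$. Given that these counts occur for every $z$, the multiset has distribution $\kappa_m$. Therefore
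\begin{equation}
\int\psi\,d\kappa_m\le(N+1)^{k(d-1)}\int\psi\,d\lambda_c\le(N+1)^{k(d-1)}\,|\cC_r|\,\beta(\tau),
\label{eq:step2}
\end{equation}
where the last step is Equation~\eqref{eq:factor} for this null.

There are at most $(N+1)^{dk}$ tables, and $|\cC_r|\le(N+1)^k$. Combining Equations~\eqref{eq:step1} and~\eqref{eq:step2} and summing over $m$ completes the proof.
\end{proof}

\section{Proof of Results Presented in Section~\ref{sec:lower}}
\label{app:C}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We build a random null problem and a random alternative problem that the test cannot tell apart. The comparison is an identical-until-bad argument of the kind used in cryptography \cite{BR}.

\medskip\noindent\textit{Step 1: the random instance.}
Fix an integer $m\ge(n+r)^2/\varepsilon$. A \textit{slot} is a triple $(z,x,i)\in[k]\times\{0,1\}\times[m]$, and $x$ is its \textit{color}. Give each slot an independent uniform point of $[0,1]$. These points are almost surely distinct, and each inherits the color of its slot. Let $\cU_z$ be the set of points whose slot has first coordinate $z$.

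The \textit{prefix} of a dataset is $\omega=(x_t,y_t)_{t\le\ell}$. To each prefix whose responses all lie in $\cU_1$, attach an independent uniform vector $G(\omega)\in\cC_{n-\ell}$. We index these vectors by the $x_t$ and the slots of the $y_t$, so that they are independent of the points. For every other prefix put $G(\omega)=(n-\ell,0,\dots,0)$.

Under the design $A$, every $X_t$ is an independent fair coin, and $Z_t=1$ for $t\le\ell$. The remaining $Z_t$ form the nondecreasing sequence in which each $z$ occurs $G_z(\omega)$ times.

Call a dataset \textit{admissible} if its $z_t$ are those that $A$ prescribes for its prefix, its $y_t$ are distinct, and $y_t\in\cU_{z_t}$ for all $t$. We define two problems, both with design $A$.
\begin{itemize}
\item In problem 0, the response at $(x,z)$ is uniform on $\cU_z$. The statistic $T_0$ is the indicator of admissibility.
\item In problem 1, the response at $(x,z)$ is uniform on the points of $\cU_z$ with color $x$. The statistic $T_1$ is the indicator that the dataset is admissible and that $y_t$ has color $x_t$ for all $t\le\ell$.
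\end{itemize}
Let $\PP_0$ and $\PP_1$ denote probabilities in the two problems, averaged over the instance. Problem 0 satisfies $H_0$, so $\PP_0(\text{reject})\le\alpha$.

Under any null, $X_1,\dots,X_\ell$ are fair coins independent of $Y_1,\dots,Y_\ell$, so $T_1=1$ with probability at most $2^{-\ell}$. In problem 1, $T_1=1$ unless a slot is drawn twice, which has probability at most $n^2/(2m)\le\varepsilon$. Thus almost every instance of problem 1 satisfies (i).

\medskip\noindent\textit{Step 2: censored runs.}
Say that a number has been \textit{delivered at $z$} once the test has received it as a response at covariate $z$, either in the data or as an extra response. Let $\omega^0$ be the prefix of the observed data.

In a \textit{censored} run, the passes are answered as if $\cU_z$ contained only the numbers delivered at $z$ so far. In addition, the statistic is reported as $0$ whenever the prefix differs from $\omega^0$. A pass \textit{touches} its prefix if all the responses in that prefix have been delivered at $1$. The \textit{transcript} consists of everything the test sees and does, together with $G(\omega^0)$ and the values of $G$ at the touched prefixes.

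Let $\mathsf{Bad}$ be the event that some touched prefix $\omega\ne\omega^0$ satisfies
\begin{equation}
\sum_z\max\{G_z(\omega)-G_z(\omega^0),\,0\}\le r .
\label{eq:bad}
\end{equation}
Each pass touches at most one prefix. The value of $G$ at a newly touched prefix $\omega\neq\omega^0$ is uniform and independent of the transcript so far. In either censored run, therefore,
\begin{equation}
\PP(\mathsf{Bad})\le q\,\Gamma_k(r)/|\cC_{n-\ell}| .
\label{eq:badprob}
\end{equation}

\medskip\noindent\textit{Step 3: outside $\mathsf{Bad}$, censoring changes nothing.}
Use the same instance and the same randomness for the true run and the censored run. At any moment of the censored run, the points in undelivered slots are still independent and uniform given the transcript. So, almost surely, the test never writes a point of $\bigcup_z\cU_z$ that has not yet been delivered.

It follows that the true and censored answers about the design agree. So do the answers about the statistic when the prefix is $\omega^0$. The first disagreement can therefore occur only at an admissible dataset with a prefix $\omega\ne\omega^0$.

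The responses of such a dataset are distinct, and each has been delivered at its covariate. In particular $\omega$ is touched. Let $E_z$ be the number of extra responses requested at $z$. Counting the rows with covariate $z$ gives
\[
\ell\,\one\{z=1\}+G_z(\omega)\le\ell\,\one\{z=1\}+G_z(\omega^0)+E_z .
\]
Since $\sum_zE_z\le r$, Equation~\eqref{eq:bad} holds. Hence the two runs almost surely coincide unless $\mathsf{Bad}$ occurs in the censored run.

\medskip\noindent\textit{Step 4: the two censored runs are close.}
In problem 1, the colors in $\omega^0$ match automatically. The censored answers are thus the same function of the transcript in both problems. Until some slot is drawn twice, each delivered response is a fresh uniform number, whatever $(x,z)$ is, and each new value of $G$ is a fresh uniform vector.

Consider the ideal censored run in which every response is a fresh uniform number. Each of the two censored transcripts can be coupled with this one ideal transcript so that they agree unless a slot repeats. A repeat has probability at most $(n+r)^2/(2m)\le\varepsilon/2$. The two censored transcripts are therefore within $\varepsilon$ of each other in total variation.

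Write $\PP_0^c$ and $\PP_1^c$ for the censored runs. By Steps 3 and 4,
\begin{align*}
\PP_1(\text{reject})&\le\PP_1^c(\text{reject, not }\mathsf{Bad})+\PP_1^c(\mathsf{Bad})\\
&\le\PP_0^c(\text{reject, not }\mathsf{Bad})+\varepsilon+\PP_1^c(\mathsf{Bad})\\
&\le\PP_0(\text{reject})+\varepsilon+\PP_1^c(\mathsf{Bad}).
\end{align*}
By Equation~\eqref{eq:badprob}, this is at most $\alpha+\varepsilon+q\,\Gamma_k(r)/|\cC_{n-\ell}|$. The left side is an average over instances, so some instance of problem 1 satisfies both (i) and (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Let $\ell=\lceil(\log n)^2\rceil$. For the first claim, take $B=\lceil2/\alpha\rceil$ and $R=\lceil2KB/\alpha\rceil$. Then $R=O(K)=O(n^{k-1})$. By Theorem~\ref{thm:any} with $\tau=1$, the power on any easy triple is at least
\[
1-\frac1n-R(2n+1)^{4k}2^{-\ell}\longrightarrow1 .
\]

For the second claim, a vector counted by $\Gamma_k(r)$ is determined by its first $k-1$ coordinates, whose absolute values sum to at most $2r$. Choosing their signs and absolute values gives
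\[
\Gamma_k(r)\le2^{k-1}\binom{2r+k-1}{k-1}\le4^{k-1}|\cC_r| .
\]
For large $n$ we have $\ell\le n/2$. Since $r\le n$, it follows that $n+r+j\le4(n-\ell+j)$ for all $j\ge1$, and so $|\cC_{n+r}|\le4^{k-1}|\cC_{n-\ell}|$. Theorem~\ref{thm:lower} with $\varepsilon=1/n$ now gives an easy triple on which the power is at most $\alpha+1/n+16^{k-1}q/K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:infinite}]
Identify any $k$ points of $\cZ$ with $[k]$, and give the response one fixed distribution at all other covariate values. The proof of Theorem~\ref{thm:lower} applies unchanged, because its design depends on the history only through the prefix, and datasets that use other covariate values are not admissible. Since $\Gamma_k(0)=1$ and $|\cC_{n-\ell}|\ge k$, it suffices to take $k\ge q/\varepsilon$.
\end{proof}

\end{document}
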